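# Signal-Weighted Subgraph Counts: Quasirandomness and Cut Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A dense graph is quasirandom if every vertex subset contains about the expected number of copies of one fixed graph $F$. We settle two conjectures about this theorem of Simonovits and Sós. First, the cut distance to a constant is at most *linear* in the counting error, for every $F$ with an edge. Conlon, Fox and Sudakov conjectured this and proved it for cliques. Second, if $F$ has at least two edges, it suffices to count the copies that cross partitions into $v(F)$ equal parts. Janson and Sós conjectured this, and we prove it with a polynomial bound that cannot be made linear. Both results belong to a classification of counts over disjoint sets of prescribed sizes. The proofs treat vertex sets as node signals and are phrased in terms of the *signal-weighted homomorphism densities* and *linear equivariant layers* that Herbst & Jegelka (2025) developed for graphon neural networks. We also show that the conjecture of Simonovits and Sós on *induced* copies fails for a graph on five vertices.

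## 1 Introduction

A graph sequence is *$p$-quasirandom* if it converges in cut distance to the constant graphon $p$ (Chung et al., 1989; Lovász, 2012). The total number of copies of a single graph $F$ does not force this. Simonovits & Sós (1997) showed that the *hereditary* count does. Suppose that every vertex set $S$ of an $n$-vertex graph spans $p^{e(F)}|S|^{v(F)}\pm\delta n^{v(F)}$ labeled copies of $F$. Then every $S$ spans $\frac p2|S|^2\pm\varepsilon n^2$ edges, where $\varepsilon\to0$ as $\delta\to0$.

One question is how $\varepsilon$ depends on $\delta$. The original proof gives a tower-type bound. Conlon et al. (2018) obtained a polynomial bound for all $F$ and a linear bound for cliques, and conjectured that the dependence is always linear. The closest work is He (2018), who proved a linear bound under a stronger hypothesis proposed by Reiher & Schacht (2019), in which each vertex of $F$ is confined to a set of its own. The hereditary count controls only the average of these counts over all labelings of $F$.

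Another question is which sets have to be tested. Sets of one fixed size suffice (Shapira, 2008; Yuster, 2010). One can also split the vertex set into $v(F)$ parts of prescribed sizes and count the copies with one vertex in each part. For unequal sizes this forces quasirandomness (Shapira & Yuster, 2012; Janson & Sós, 2015). For equal sizes it fails when $F=K_2$ (Chung & Graham, 1992), but holds for larger cliques (Huang & Lee, 2012). Janson & Sós (2015) conjectured that it holds whenever $e(F)\ge2$. They proved this for regular graphs, stars and disconnected graphs, and also asked about partitions with fewer than $v(F)$ parts. Hatami et al. (2016) settled the labeled form for graphs with twin vertices.

We borrow terminology from the work of Herbst & Jegelka (2025) on higher-order graph neural networks. They weight homomorphism densities by functions of a node signal, and they determine all bounded linear maps between tensors on $[0,1]$ that commute with relabeling. Their analysis also separates two kinds of nonlinearity. Nonlinear functions of node signals are compatible with the cut distance, while nonlinear functions of edge values, which correspond to parallel edges, are not.

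**Contributions.** A count restricted to vertex sets is a signal-weighted density with indicator signals. We pass from indicators to arbitrary signals and apply equivariant layers to the tensor of counting errors. This gives an equation on nodes and an equation on pairs. The first can be inverted pointwise, and its solution reused as a signal. The second can be squared once a single parallel edge is removed. Our results are the following.

- We prove the conjecture of Conlon, Fox and Sudakov for every $F$ (Corollary 4.3).
- We prove the conjecture of Janson and Sós (Corollary 5.2). More generally, we decide which partitions into at least three parts force quasirandomness, with any prescribed positive number of vertices of $F$ in each part, and which do so at a linear rate (Corollary 4.3, Theorem 5.1).
- We disprove the conjecture of Simonovits & Sós (2003) on induced copies (Proposition 5.3).

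We know of no earlier resolution of any of the three conjectures.

## 2 Background

Throughout, $p\in(0,1)$, and $F$ is a simple graph on $[m]$ with $e\ge1$ edges and degrees $d_1,\dots,d_m$. The constants in $\lesssim$ and $O(\cdot)$ depend only on fixed parameters, such as $F$, $p$, part sizes and stated sup-norm bounds. They never depend on the graphon.

### 2.1 Graphons and the Cut Norm

A **signal** is a bounded measurable function on $[0,1]$. A **kernel** is a bounded symmetric measurable function on $[0,1]^2$, and a **graphon** is a kernel with values in $[0,1]$. We write $W_G$ for the step graphon of a graph $G$, $\lambda$ for Lebesgue measure, and $T_Xf(x)=\int X(x,y)f(y)\,dy$. For a bounded tensor $R:[0,1]^k\to\mathbb R$, set

$$\|R\|_\square:=\sup_{\|f_i\|_\infty\le1}|\langle R,f_1\otimes\dots\otimes f_k\rangle|.$$

For $k=1$ this is the $L^1$ norm. For $k=2$ it is within a factor $4$ of the usual cut norm.

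We use compactness in the following form (Lovász & Szegedy, 2007; Levie, 2023, Theorem 3.6). Let $W_n$ be graphons and $g_n$ uniformly bounded signals. After passing to a subsequence and relabeling each pair $(W_n,g_n)$ by a measure preserving bijection, $W_n$ converges in cut norm and $g_n$ converges in $L^1$.

### 2.2 Signal-Weighted Densities and Equivariant Layers

For a graph $H$ on $[k]$ and a kernel $X$, let

$$\Psi_{H,X}(x_1,\dots,x_k):=\prod_{ij\in E(H)}X(x_i,x_j),$$

and let $\overline\Psi_{H,X}$ be its average over all permutations of the variables. The numbers $\langle\Psi_{H,X},f_1\otimes\dots\otimes f_k\rangle$ are the **signal-weighted homomorphism densities** of Herbst & Jegelka (2025, § 3), here with one signal per vertex. We need this form of their counting lemma (their Proposition C.1; see also Lovász, 2012, § 10.5).

**Lemma 2.1** (Counting lemma). *Let each edge $ij$ of a simple graph $H$ with $e(H)\ge1$ carry a kernel $X_{ij}$ bounded by $M$. Then*

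$$\Big\|\prod_{ij\in E(H)}X_{ij}(x_i,x_j)\Big\|_\square\le M^{e(H)-1}\min_{ij}\|X_{ij}\|_\square .$$

*Consequently, $\|\Psi_{H,X}-\Psi_{H,Y}\|_\square\lesssim\|X-Y\|_\square$ for kernels bounded by $M$.*

*Proof.* Fix all variables except $x_i$ and $x_j$. No edge is parallel to $ij$, so the other factors and the test signals form a function of $x_i$ times a function of $x_j$. This gives the first claim, and the second follows by changing one edge at a time. ∎

A **linear equivariant layer** is a bounded operator $L^2([0,1]^k)\to L^2([0,1]^\ell)$ that commutes with all measure preserving relabelings. By Herbst & Jegelka (2025, § 4.1), these layers are spanned by the maps that integrate out some variables, permute the rest and add dummy variables. In particular, no layer reads a diagonal. Each spanning map is a contraction for $\|\cdot\|_\square$, directly from the definition. The classification tells us which linear statistics are available; the proofs use only explicit layers.

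## 3 Restricted Subgraph Counts

**Definition 3.1** (Profile and discrepancy). A **profile** consists of sizes $\alpha_1,\dots,\alpha_r>0$ with $\sum\alpha_j\le1$ and integers $m_1,\dots,m_r\ge1$ with $\sum m_j=m$. The **discrepancy** of a graphon $W$ is

$$\Delta(W):=\sup\Big|\int_{A_1^{m_1}\times\dots\times A_r^{m_r}}\big(\overline\Psi_{F,W}-p^e\big)\Big|,$$

where the supremum runs over disjoint sets with $\lambda(A_j)=\alpha_j$. The profile is **admissible** if $\sum\alpha_j<1$ or $r\ge3$. It is **proportional** if $\alpha_j=m_j/m$ for all $j$.

Thus $\Delta$ measures the error in the number of copies of $F$ with $m_j$ vertices in $A_j$. Lemma 2.1 gives $\Delta(W)\le e\|W-p\|_\square$, and our goal is a converse.

For a signal $g$, define the **additive tensor** $\Sigma g(x_1,\dots,x_m):=\frac1m\sum_ig(x_i)$. A proportional profile sees only the mean of such a tensor, since

$$\int_{A_1^{m_1}\times\dots\times A_r^{m_r}}\Sigma g=\Big(\prod_j\alpha_j^{m_j}\Big)\sum_j\frac{m_j}{m\alpha_j}\int_{A_j}g=\Big(\prod_j\alpha_j^{m_j}\Big)\int g. \tag{1}$$

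This is the only information that an admissible profile can lose.

**Theorem 3.2** (From sets to signals). *Fix an admissible profile, and let $W$ be a graphon.*

1. *If the profile is not proportional, then $\|\overline\Psi_{F,W}-p^e\|_\square\lesssim\Delta(W)$.*
2. *If it is proportional, there is a signal $g$ with $\|g\|_\infty\le m+1$ such that*
$$\Big|\int g-p^e\Big|+\|\overline\Psi_{F,W}-\Sigma g\|_\square\lesssim\Delta(W).$$

The proof is in Appendix A. It splits the error tensor by equivariant layers into its Hoeffding components, and uses real-rootedness to show that every component of order at least two is detected. For $r=m$ and $\Delta=0$, the statement is due to Janson & Sós (2015). Hatami et al. (2016) use the same decomposition to study exact vanishing.

Admissibility cannot be dropped. Take $F=K_3$, $(m_1,m_2)=(2,1)$ and $\alpha=(\frac13,\frac23)$, and let $W$ consist of two disjoint cliques of measure $\frac12$. If $A_1$ meets them in measures $a$ and $b$, the count is $a^2(\frac12-a)+b^2(\frac12-b)=\frac1{54}$. Hence $\Delta(W)=0$ for $p=4^{-1/3}$.

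## 4 Linear Bounds in Cut Distance

### 4.1 Exact Solutions

We first determine what happens when the errors vanish.

**Proposition 4.1** (Rigidity). *Let $W\ge0$ be a kernel and $g$ a signal with $\overline\Psi_{F,W}=\Sigma g$ almost everywhere.*

1. *If $g=1$, then $W=1$ almost everywhere.*
2. *If $e\ge2$, then $g$ is constant almost everywhere.*

See Appendix B.1. Part (1) is the Simonovits–Sós theorem in the graphon form of Janson (2011). For part (2), the reduction to polynomial equations in two vertex types is due to Janson & Sós (2015). The new step is a convexity argument that excludes nontrivial solutions for all degree sequences at once.

### 4.2 Stability

**Theorem 4.2** (Linear stability). *For every $M\ge1$ there is a constant $C=C(F,M)$ such that every kernel $0\le W\le M$ satisfies*

$$\|W-1\|_\square\le C\,\|\overline\Psi_{F,W}-1\|_\square .$$

The proof (Appendix B.2) expands around the constant kernel, as in Lovász (2011). Write $X=W-1$, $\varepsilon=\|X\|_\square$ and $\delta=\|\overline\Psi_{F,W}-1\|_\square$. The difficulty is that, for a general kernel, terms with several edges can be as large as the linear term. A few atypical vertices already make the density of a two-edge path of order $\varepsilon$.

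We show that the hypothesis limits these terms. A layer of output order one shows that every message $T_Xf$ is uniformly $O(\varepsilon)$, up to an $L^1$ error $O(\delta)$. This controls forests. A layer of output order two shows that $X$ is small in $L^2$, up to a cut norm error $O(\delta)$. This controls all graphs with a cycle. Together they give $\varepsilon\lesssim\delta+\varepsilon^{3/2}$.

**Corollary 4.3** (The Conlon–Fox–Sudakov conjecture).

1. *For every admissible profile that is not proportional, all graphons satisfy $\|W-p\|_\square\lesssim\Delta(W)$.*
2. *There is $C=C(F,p)$ with the following property. If every vertex set $S$ of an $n$-vertex graph spans $p^e|S|^m\pm\delta n^m$ labeled copies of $F$, then every $S$ spans $\frac p2|S|^2\pm C\delta n^2$ edges.*

See Appendix B.3. By the counting lemma, the linear order is optimal.

## 5 Proportional Partitions and Induced Counts

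### 5.1 Proportional Partitions

For a proportional profile, we still have to show that the signal $g$ of Theorem 3.2 is nearly constant. The obstruction in Proposition 4.1(2) appears only at third order, and this changes the rate.

**Theorem 5.1** (Proportional profiles). *Fix a proportional profile with $r\ge3$.*

1. *If $e\ge2$, all graphons satisfy $\|W-p\|_\square\lesssim\Delta(W)^{1/(4m+3)}$.*
2. *The exponent in (1) cannot be replaced by any number larger than $1/3$.*
3. *If $e=1$, there is a nonconstant graphon with $\Delta(W)=0$.*

The proof (Appendix C.1) applies Theorem 4.2 inside the level sets of $g$ and then compares two level sets at a time. The case $r=m$ gives the following (Appendix C.2).

**Corollary 5.2** (The Janson–Sós conjecture). *Let $e\ge2$, and let $G_n$ be a sequence of graphs whose orders $n$ tend to infinity. It is $p$-quasirandom if and only if, uniformly over disjoint sets $S_1,\dots,S_m$ of size $\lfloor n/m\rfloor$, the number of labeled copies of $F$ with one vertex in each set is*

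$$m!\,p^e(n/m)^m+o(n^m).$$

*The same holds for copies with vertex $i$ in $S_i$ for every $i$, without the factor $m!$.*

### 5.2 Induced Counts

Our arguments use that the weight of a copy increases with each edge value. This fails for induced copies. Simonovits & Sós (2003) observed that the hereditary theorem breaks down for the induced path on three vertices. For every pattern on at least four vertices, they conjectured that a sequence with the expected induced count in every subset is a union of at most two quasirandom sequences. They proved this for regular patterns and reduced the general case to a system of polynomial equations. That system has a nontrivial solution for $L=C_4\sqcup K_1$.

**Proposition 5.3** (Induced counterexample). *There are $p\in(0,1)$ and graphs $G_n$ on $n$ vertices in which every set $S$ spans $p^4(1-p)^6|S|^5+o(n^5)$ labeled induced copies of $L$, although no subsequence of $(G_n)$ is quasirandom.*

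See Appendix C.3. Taking complements gives a connected example, namely two triangles that share a vertex.

## 6 Conclusion

We have classified all admissible profiles. Those that are not proportional force quasirandomness at a linear rate. Proportional ones force it exactly when $F$ has at least two edges, at a rate that is polynomial but never linear.

Several questions remain. The best exponent in Theorem 5.1 lies between $1/(4m+3)$ and $1/3$, and we have not determined it. Our constants involve compactness and are not explicit. We also do not classify partitions into exactly two parts, or the patterns for which the induced statement fails.

# Appendices

## A Restricted Subgraph Counts

### A.1 A Lemma on Real-Rooted Polynomials

Put $Z=\mathbb R^r$ if $\sum\alpha_j<1$, and $Z=\{z:\sum\alpha_jz_j=0\}$ otherwise. Define polynomials $P_k$ by

$$Q(t)=\prod_{j=1}^r(1+tz_j)^{m_j}=\sum_{k=0}^mP_k(z)t^k .$$

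**Lemma A.1.** *For an admissible profile and $0\le k\le m$, the polynomial $P_k$ vanishes identically on $Z$ if and only if $k=1$ and the profile is proportional.*

*Proof.* If $\sum\alpha_j<1$, use $P_k(1,\dots,1)=\binom mk$. So let $\sum\alpha_j=1$ and $r\ge3$. The claim is clear for $P_0=1$ and $P_1=\sum m_jz_j$. For $k\ge2$ we use a standard fact.

$(\ast)$ A real-rooted polynomial of degree $d$ with nonzero constant term cannot have coefficients $c_l=c_{l+1}=0$ with $-1\le l\le d$.

The cases $l=-1$ and $l=d$ are immediate. In the other cases, $0$ would be a multiple root of the $l$-th derivative. By Rolle's theorem and a count of roots, a multiple root of the derivative of a real-rooted polynomial is a multiple root of the polynomial itself. Hence the constant term would vanish.

Suppose that $P_k=0$ on $Z$, where $2\le k\le m$. For $I\subseteq[r]$, let $c^I_l$ be the coefficient of $t^l$ in $Q(t)/\prod_{j\in I}(1+tz_j)$. The gradient of $P_k$ is normal to $Z$, so

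$$m_j\,c^{\{j\}}_{k-1}=\mu(z)\,\alpha_j\qquad(z\in Z,\ j\in[r]) \tag{2}$$

for some function $\mu$. If $z\in Z$ has no zero coordinate, then $c^{\{j\}}_{k-1}\ne0$. This follows from $(\ast)$ and the identity $0=P_k=c^{\{j\}}_k+z_jc^{\{j\}}_{k-1}$.

Given $i\ne j$, we can choose such a $z$ with $z_i=z_j$, because $r\ge3$. Then (2) gives $\alpha_i/m_i=\alpha_j/m_j$. By (2) again, $c^{\{j\}}_{k-1}$ is independent of $j$ at every point of $Z$.

Now choose $z\in Z$ with distinct nonzero coordinates. From

$$0=c^{\{1\}}_{k-1}-c^{\{2\}}_{k-1}=(z_2-z_1)\,c^{\{1,2\}}_{k-2}$$

we get $c^{\{1,2\}}_{k-2}=0$, and likewise $c^{\{1,3\}}_{k-2}=0$. With $I=\{1,2,3\}$, these equations read

$$c^I_{k-2}+z_3c^I_{k-3}=0,\qquad c^I_{k-2}+z_2c^I_{k-3}=0 .$$

Thus $c^I_{k-3}=c^I_{k-2}=0$. As $-1\le k-3\le m-3$, this contradicts $(\ast)$. ∎

### A.2 Proof of Theorem 3.2

Let $R=\overline\Psi_{F,W}-p^e$ and $\Delta=\Delta(W)$. Following Janson (2011), we first replace sets by signals. We claim that

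$$|\langle R,f_1^{\otimes m_1}\otimes\dots\otimes f_r^{\otimes m_r}\rangle|\le\Delta
\quad\text{if } f_j\ge0,\ \ \sum_j f_j\le1,\ \ \int f_j=\alpha_j. \tag{3}$$

Divide $[0,1]$ into $n$ equal intervals. Inside each interval $I$, assign disjoint subintervals of lengths $\int_If_j$ to sets $A_j^n$. Then $\lambda(A_j^n)=\alpha_j$, and $\int_{A_j^n}\varphi\to\int f_j\varphi$ for every continuous $\varphi$. Products of continuous functions span a dense subspace of $L^1([0,1]^m)$. Hence the integrals in Definition 3.1 converge to the inner product in (3), which proves the claim.

Let $L_k$ be the layer that integrates out the last $m-k$ variables and applies $f\mapsto f-\int f$ in each remaining variable. Put $R_k=L_kR$. Since $R$ is symmetric, so is $R_k$, and

$$R(x)=\sum_{I\subseteq[m]}R_{|I|}(x_I). \tag{4}$$

Fix $k$ and a point $z\in Z$ with $P_k(z)\ne0$, if there is one. For $\|f\|_\infty\le1$, set $h=f-\int f$. The signals $f_j=\alpha_j(1+tz_jh)$ satisfy the conditions in (3) for $|t|\le t_0$, where $t_0>0$ depends only on $z$ and the profile. By symmetry, the inner product in (3) equals

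$$\Big(\prod_j\alpha_j^{m_j}\Big)\sum_{l=0}^mt^lP_l(z)\,\langle R_l,f^{\otimes l}\rangle .$$

A polynomial of degree at most $m$ that is bounded by $\Delta$ on $[-t_0,t_0]$ has coefficients $O(\Delta)$. Therefore $|\langle R_k,f^{\otimes k}\rangle|\lesssim\Delta$, and polarization gives $\|R_k\|_\square\lesssim\Delta$.

If the profile is not proportional, this applies to every $k$ by Lemma A.1, and (4) proves part (1). Otherwise it applies to every $k\ne1$. Then part (2) holds with $g=p^e+R_0+mR_1$, because $p^e+R_0\in[0,1]$ and $|R_1|\le1$. ∎

## B Linear Bounds in Cut Distance

### B.1 Proof of Proposition 4.1

For almost every $(x,y)\in(0,1)^2$, both $x$ and $y$ are Lebesgue points of $g$, and $(x,y)$ is a Lebesgue point of $W$. Fix such a pair, and put $U=g(x)$, $V=g(y)$ and $s=W(x,y)$. We claim that there are $u,v\ge0$ with $u^e=U$, $v^e=V$ and

$$\sum_iu^{e-d_i}s^{d_i}=(m-1)U+V,\qquad\sum_iv^{e-d_i}s^{d_i}=(m-1)V+U, \tag{5}$$

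where $0^0=1$.

We reach the diagonal by a Ramsey argument (cf. Petrov, 2013). Fix $\sigma>0$ and a large $N$. Sample $N$ independent uniform points from a short interval centered at $x$, and $N$ from an interval of the same length centered at $y$. Almost surely, $\overline\Psi_{F,W}=\Sigma g$ holds at all tuples of distinct sample points. If the intervals are short enough, then with positive probability:

- $g$ is within $\sigma$ of $U$ on the first sample and within $\sigma$ of $V$ on the second;
- $W$ is within $\sigma$ of $s$ on all pairs between the samples.

Color each pair inside a sample by its value of $W$, rounded to a multiple of $\sigma$. If $N=N(\sigma)$ is large enough, each sample contains a monochromatic set of $m$ points. Apply the identity to tuples with $m$, $m-1$, $1$ and $0$ points from the first set and the rest from the second. Letting $\sigma\to0$ along a sequence on which the two colors converge proves the claim.

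**(1).** Here $u=1$ and $\sum_is^{d_i}=m$. Since some $d_i$ is positive, $s=1$.

**(2).** Suppose that $U>V$. By monotonicity, (5) forces $v<s<u$. In particular $s>0$, and by homogeneity we may assume $s=1$. Put $\beta_i=1-d_i/e\in[0,1]$, so that $\sum\beta_i=m-2$, and define

$$\Lambda(z):=2+(m-2)z-\sum_iz^{\beta_i}\qquad(z\ge0).$$

Write $U=1+a$ and $V=1-b$, where $a>0$ and $0<b\le1$. Then (5) becomes

$$\Lambda(1+a)=b-a=\Lambda(1-b). \tag{6}$$

Some vertex satisfies $0<d_i<e$. Otherwise $\sum d_i=2e$ would leave exactly two non-isolated vertices, and $e$ would be $1$. Hence

$$\Lambda''(z)=\sum_i\beta_i(1-\beta_i)z^{\beta_i-2}$$

is positive and strictly decreasing on $(0,\infty)$. Also $\Lambda(1)=\Lambda'(1)=0$. Thus $\Lambda(1+a)>0$, and (6) gives $a<b$. Since $\Lambda$ is strictly decreasing on $[0,1]$,

$$\Lambda(1-b)>\Lambda(1-a)=\int_0^a(a-t)\Lambda''(1-t)\,dt>\int_0^a(a-t)\Lambda''(1+t)\,dt=\Lambda(1+a).$$

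This contradicts (6). The case $U<V$ is symmetric, so $g(x)=g(y)$ for almost every pair. ∎

### B.2 Proof of Theorem 4.2

Put $X=W-1$, $R=\overline\Psi_{F,W}-1$, $\varepsilon=\|X\|_\square$ and $\delta=\|R\|_\square$. Note that $|X|\le M$, so $\varepsilon\le M$. Identifying edge sets with graphs on $[m]$, we have

$$R=\sum_{\varnothing\ne H\subseteq E(F)}\overline\Psi_{H,X}. \tag{7}$$

Let $\mathcal D$ be the convex set of signals with $0\le f\le2$ and $\int f=1$. Every signal with $\|f\|_\infty\le1$ is a combination of two elements of $\mathcal D$ with bounded coefficients:

$$f=2\Big(1+\tfrac12\big(f-\textstyle\int f\big)\Big)+\big(\textstyle\int f-2\big)\cdot1. \tag{8}$$

**Lemma B.1** (Order one). *If $\|f\|_\infty\le1$, then $T_Xf=h_1+h_2$ with $\|h_1\|_\infty\lesssim\varepsilon$ and $\|h_2\|_1\lesssim\delta$.*

*Proof.* By (8), it suffices to treat $f\in\mathcal D$. Put $h=T_Xf$, so that $h\ge-1$, and let

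$$\rho(x)=\int R(x,x_2,\dots,x_m)f(x_2)\cdots f(x_m)\,dx_2\cdots dx_m .$$

Then $\|\rho\|_1\le2^{m-1}\delta$.

Fix $x$, and consider the terms of $\overline\Psi_{F,W}$ in which vertex $i$ sits at $x$. Each edge $ij$ contributes the bounded signal $W(x,\cdot)$ at vertex $j$. By Lemma 2.1, we may replace $W$ by $1$ on all edges not containing $i$, at a cost $O(\varepsilon)$ that is uniform in $x$. The remaining integral is $(1+h(x))^{d_i}$. Hence

$$\rho(x)=\frac1m\sum_i\big((1+h(x))^{d_i}-1\big)+O(\varepsilon).$$

All nonzero summands have the sign of $h(x)$. Moreover, $|(1+z)^d-1|\ge|z|$ for $z\ge-1$ and $d\ge1$. Therefore $|h|\le m|\rho|+C_1\varepsilon$ pointwise, for a constant $C_1$. Let $h_1$ be $h$ clipped to $[-C_1\varepsilon,C_1\varepsilon]$. Then $h_2=h-h_1$ satisfies $|h_2|\le m|\rho|$. ∎

**Lemma B.2** (Order two). *There is a kernel $Y$ with $\|Y\|_\infty\lesssim1$, $\|Y\|_2^2\lesssim\varepsilon$ and $\|X-Y\|_\square\lesssim\delta$.*

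*Proof.* Let $K$ be the kernel obtained from $R$ by integrating out all but two variables. Then $\|K\|_\square\le\delta$. By (7),

$$K=\frac1{m(m-1)}\sum_{i\ne j}\ \sum_{\varnothing\ne H\subseteq E(F)}K_H^{ij},$$

where $K^{ij}_H(x,y)$ is the integral of $\Psi_{H,X}$ with $x_i=x$ and $x_j=y$ held fixed. The terms in which $H$ is the single edge $ij$ add up to $\kappa X$, where $\kappa=e/\binom m2>0$.

In every other term, $H'=H\setminus\{ij\}$ has an edge, and $|K^{ij}_H|\le M|K^{ij}_{H'}|$. The square $\|K^{ij}_{H'}\|_2^2$ is the density in $X$ of two copies of $H'$ glued at $i$ and $j$. This graph is simple, because the only edge that could have been doubled was removed. By Lemma 2.1 its density is $O(\varepsilon)$. Thus $Y=X-K/\kappa$ has the required properties. ∎

**Lemma B.3** (Higher terms). *If $H\subseteq E(F)$ has at least two edges, then $\|\Psi_{H,X}\|_\square\lesssim\delta+\varepsilon^{3/2}$.*

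*Proof.* Suppose that $H$ contains a cycle of length $\ell\ge3$. By Lemmas 2.1 and B.2, replacing $X$ by $Y$ costs $O(\delta)$. Bounding the edges outside the cycle by $\|Y\|_\infty$ gives

$$\|\Psi_{H,Y}\|_\square\lesssim\int\Psi_{C_\ell,|Y|}=\operatorname{tr}\big(T_{|Y|}^\ell\big)\le\|Y\|_2^\ell\lesssim\varepsilon^{3/2}.$$

Otherwise $H$ is a forest, and has a leaf $i$ with neighbor $j$. Test $\Psi_{H,X}$ against signals $f_1,\dots,f_m$ bounded by $1$, and integrate out $x_i$. This deletes the edge $ij$ and multiplies the signal at $j$ by $T_Xf_i=h_1+h_2$, with $h_1,h_2$ from Lemma B.1. The contribution of $h_2$ is $O(\|h_2\|_1)=O(\delta)$. The remaining graph still has an edge, so by Lemma 2.1 the contribution of $h_1$ is $O(\varepsilon\|h_1\|_\infty)=O(\varepsilon^2)$. ∎

*Proof of Theorem 4.2.* Test (7) against $f^{\otimes m}$ with $f\in\mathcal D$. The single edges contribute $e\langle f,T_Xf\rangle$, so Lemma B.3 gives

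$$|\langle f,T_Xf\rangle|\lesssim\delta+\varepsilon^{3/2}.$$

Applying this to $f$, $f'$ and $(f+f')/2$ gives the same bound for $\langle f,T_Xf'\rangle$ with $f,f'\in\mathcal D$. By (8),

$$\varepsilon\le C_2(\delta+\varepsilon^{3/2})$$

for a constant $C_2=C_2(F,M)$. If $\varepsilon\le\varepsilon_0:=(2C_2)^{-2}$, then $\varepsilon\le2C_2\delta$.

It remains to show that $\delta$ is bounded away from zero when $\varepsilon>\varepsilon_0$, which suffices because $\varepsilon\le M$. If it were not, compactness and Lemma 2.1 would give a kernel $0\le W\le M$ with $\overline\Psi_{F,W}=1$ and $\|W-1\|_\square\ge\varepsilon_0$. This contradicts Proposition 4.1(1). ∎

### B.3 Proof of Corollary 4.3

Part (1) follows from Theorem 3.2(1) and Theorem 4.2 applied to $W/p$.

For part (2), call the graph $G$, and use the profile $r=1$, $\alpha_1=\frac12$. Given $A\subseteq[0,1]$ of measure $\frac12$, put each vertex $w$ into a random set $S$ independently with probability $n\lambda(A\cap I_w)$. Here $I_w$ is the interval representing $w$.

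Only $O(n^{m-1})$ tuples repeat a vertex. So the expected number of labeled copies in $S$ is $n^m\int_{A^m}\overline\Psi_{F,W_G}+O(n^{m-1})$, and $\mathbb E|S|^m=(n/2)^m+O(n^{m-1})$. Hence $\Delta(W_G)\le\delta+O(1/n)$, and part (1) gives

$$\|W_G-p\|_\square\le C_3(\delta+1/n). \tag{9}$$

To remove the last term, let $f$ take independent random signs on the intervals $I_w$. Every value of $W_G-p$ has modulus at least $\min(p,1-p)$. Khintchine's inequality therefore gives

$$\|W_G-p\|_\square\ge\mathbb E\|T_{W_G-p}f\|_1\gtrsim n^{-1/2}.$$

For $n\ge n_0(F,p)$, the term $C_3/n$ can thus be absorbed into the left side of (9). For $n<n_0$, a one-vertex set shows that $\delta\ge p^en_0^{-m}$. In both cases $\|W_G-p\|_\square\lesssim\delta$. Testing against the indicator of a vertex set gives the edge count. ∎

## C Proportional Partitions and Induced Counts

### C.1 Proof of Theorem 5.1

We start with a quantitative form of Proposition 4.1(2) for signals with two values.

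**Lemma C.1** (Two level sets). *Let $e\ge2$. Let $g$ equal $U$ on $B=[0,\frac12]$ and $V$ on $B'=(\frac12,1]$, where $|U|,|V|\le m+1$ and $U\ge p^e/2$. Then every graphon $W$ satisfies*

$$|U-V|^3\lesssim\eta:=\|\overline\Psi_{F,W}-\Sigma g\|_\square .$$

*Proof.* First, $|U-V|\to0$ uniformly as $\eta\to0$. Indeed, along any sequence with $\eta\to0$, compactness and Lemma 2.1 give a subsequential limit with $\overline\Psi_{F,W}=\Sigma g$. Its signal is constant by Proposition 4.1(2), while $|U-V|=2\|g-\int g\|_1$ passes to the limit. We may therefore assume that $\eta$ and $|U-V|$ are small, and that $V\ge p^e/4$.

Put $u=U^{1/e}$ and $v=V^{1/e}$. Apply Theorem 4.2 to $W/u$ on $B^2$ and to $W/v$ on $B'^2$, rescaled to the unit square. It shows that $W$ is within $O(\eta)$ in cut norm of $u$ on $B^2$, and of $v$ on $B'^2$.

For $y\in B'$ let $s(y)=2\int_BW(x,y)\,dx$, and let $s$ be the mean of this function on $B'$. Test the hypothesis with one variable in $B'$ and the others in $B$. As in Lemma B.1, we can replace $W$ by $u$ on the edges inside $B$. This gives

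$$\int_{B'}\big|P(s(y))-(m-1)U-V\big|\,dy\lesssim\eta,\qquad P(z):=\sum_iu^{e-d_i}z^{d_i}.$$

We have $P(u)=mU$, and $P'$ is bounded below near $u$. So $P(s_*)=(m-1)U+V$ for some $s_*=u+O(|U-V|)$.

For $z\ge0$ and $d\ge1$ we have $|z^d-s_*^d|\ge s_*^{d-1}|z-s_*|$. Hence $|P(z)-P(s_*)|\gtrsim|z-s_*|$, and it follows that $s=s_*+O(\eta)$. Thus the first equation of (5) holds up to $O(\eta)$. Exchanging $B$ and $B'$ gives the second equation up to $O(\eta)$, with the same $s$.

Write $U/s^e=1+a$ and $V/s^e=1-b$. Both $a$ and $b$ tend to zero uniformly with $\eta$, and (6) holds up to $O(\eta)$. By the formula for $\Lambda''$,

$$\Lambda(1+z)=c_2z^2-c_3z^3+O(z^4),\qquad c_2,c_3>0.$$

The first equation in (6) gives $b=a+c_2a^2+O(|a|^3+\eta)$. Substituting,

$$O(\eta)=\Lambda(1-b)-\Lambda(1+a)=2(c_2^2+c_3)a^3+O(a^4+\eta).$$

Therefore $|a|^3\lesssim\eta$ and $|b|^3\lesssim\eta$. As $U-V=s^e(a+b)$, the lemma follows. ∎

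*Proof of Theorem 5.1.* **(1).** Choose $\tau>0$ with $\Delta(W)\le\tau^{4m+3}$. It suffices to prove $\|W-p\|_\square\lesssim\tau$, and we may assume that $\tau$ is small.

Take $g$ from Theorem 3.2(2). Divide its range into $O(\tau^{-3})$ intervals of length $\tau^3$, and call a preimage *large* if its measure is at least $\tau^4$. The other preimages have total measure $O(\tau)$. Since $\int g=p^e+O(\tau)$, the signal takes a value $U\ge p^e/2$ on some large set $B$.

Let $B'$ be another large set, and let $V$ be a value of $g$ on it. Rescale Lebesgue measure so that $B$ and $B'$ each have mass $\frac12$, and identify them with the two halves of $[0,1]$. The new measure has density at most $\tau^{-4}$, so cut norms of $m$-tensors grow by a factor of at most $\tau^{-4m}$. Replacing $g$ by the two values $U,V$ costs at most $\tau^3$. Lemma C.1 therefore applies with

$$\eta\lesssim\tau^{-4m}\Delta(W)+\tau^3\lesssim\tau^3,$$

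and gives $|U-V|\lesssim\tau$.

It follows that $\|g-U\|_1\lesssim\tau$, and hence $\|g-p^e\|_1\lesssim\tau$. So $\|\overline\Psi_{F,W}-p^e\|_\square\lesssim\tau$, and Theorem 4.2 applied to $W/p$ completes the proof.

**(2).** Let $B$ have small measure $\theta$. Let $W$ equal $u$ on $B^2$, $s$ between $B$ and its complement, and $p$ elsewhere. Let $a_k$ be the value of $\overline\Psi_{F,W}$ on tuples with $k$ points in $B$.

The equation $a_2=2a_1-a_0$ holds at $u=s=p$. There $\partial a_2/\partial u>0$, while $a_0$ and $a_1$ do not involve $u$. By the implicit function theorem, the equation has a solution $u,s\in(0,1)$ with $s\ne p$. This solution does not depend on $\theta$.

Now $\overline\Psi_{F,W}$ agrees with the additive tensor $a_0+k(a_1-a_0)$ on all tuples with $k\le2$. The remaining tuples have measure $O(\theta^3)$. Multiply $W$ by a constant $1+O(\theta)$ so that the additive tensor has mean $p^e$. Then (1) gives $\Delta(W)\lesssim\theta^3$. On the other hand, the points of $B$ have degree $s+O(\theta)$, so $\|W-p\|_\square\gtrsim\theta$.

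**(3).** Take $W(x,y)=p+h(x)+h(y)$, where $h\ne0$ is a small signal of mean zero. Then $\overline\Psi_{F,W}=\Sigma(p+2h)$, and (1) gives $\Delta(W)=0$. ∎

### C.2 Proof of Corollary 5.2

Quasirandomness implies both counting conditions by Lemma 2.1. The second condition implies the first, by summing over the orderings of the sets. So assume the first, and use the profile $r=m$, $m_j=1$, $\alpha_j=1/m$. It is admissible because $e\ge2$ forces $m\ge3$.

Given disjoint $A_1,\dots,A_m$ of measure $1/m$, assign the vertices independently, putting $w$ into $S_j$ with probability $n\lambda(A_j\cap I_w)$. The expected number of labeled copies with one vertex in each set is

$$m!\,n^m\int_{A_1\times\dots\times A_m}\overline\Psi_{F,W_{G_n}}+O(n^{m-1}).$$

All sizes can be corrected to $\lfloor n/m\rfloor$ by moving or discarding $O(\sqrt n)$ vertices in expectation. Each such vertex changes the count by $O(n^{m-1})$. Hence $\Delta(W_{G_n})\to0$, and Theorem 5.1(1) gives $\|W_{G_n}-p\|_\square\to0$. ∎

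### C.3 Proof of Proposition 5.3

Put $c=\sqrt{2/3}$, $a=\sqrt{1+c}$ and $b=\sqrt{2c-1}$, so that $0<b<1<a$. Define

$$p=\frac{1-b}{a-b},\qquad s=ap .$$

Then $p\in(0,1)$ and $1-s=b(1-p)$, so $s\in(0,1)$ and $s\ne p$. Let $W$ equal $p$ inside each half of $[0,1]$, and $s$ between the halves. Let $\Theta$ be the symmetrization of

$$\prod_{ij\in E(L)}W(x_i,x_j)\prod_{ij\notin E(L)}\big(1-W(x_i,x_j)\big).$$

If all five points lie in one half, then $\Theta=p^4(1-p)^6$. In general, each edge between the halves contributes a further factor $a$, and each non-edge between them a factor $b$. Note that $a^2b^2=c+\frac13$.

For a split $1+4$, the single vertex has degree $2$ in four cases and degree $0$ in one. The average factor is

$$\frac{4a^2b^2+b^4}5=\frac{4c+\frac43+(2c-1)^2}5=1 .$$

For a split $2+3$, eight of the ten cuts contain two edges, and the other two contain four. The average factor is

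$$\frac{8a^2b^4+2a^4b^2}{10}=\frac{(c+\frac13)(9c-3)}5=1 .$$

Thus $\Theta=p^4(1-p)^6$ everywhere.

Let $G_n$ be the random graph on two nearly equal classes, with edge probability $p$ inside the classes and $s$ between them. Almost surely, $\|W_{G_n}-W\|_\square\to0$. Apply Lemma 2.1 to $K_5$, with the graphon on the edges of $L$ and its complement on the non-edges, changing one factor at a time. This gives the claimed induced count uniformly in $S$. Since $W$ is not constant, no subsequence is quasirandom. ∎
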